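# A Short Analysis of Follow-the-Leader for the Multivariate Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and Hsu showed that follow-the-leader, when used to estimate a Gaussian mean and covariance on-line, has at most linear regret and has vanishing average regret on every bounded sequence. We obtain both statements from the convergence of a single telescoping series. The proof is the same in every dimension, needs no induction or partition of the trials, and improves the linear bound. We also give short proofs of the accompanying lower bounds.

## 1 Introduction

In on-line Gaussian density estimation, a learner repeatedly commits to a Gaussian on $\mathbb R^d$, sees a point, and pays the negative log-likelihood of that point. Its *regret* $R_T$ is its excess loss, over $T$ trials, relative to the best single Gaussian. The *follow-the-leader* strategy (FTL) always plays the Gaussian that best fits the past.

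Dasgupta and Hsu (2007) analyzed FTL for points of norm at most $r$, with a fictitious initial trial supplying variance $\tilde\sigma^2$. Write $c=(2r/\tilde\sigma)^2$. Their main result (Theorems 7 and 8 of their paper, or 3 and 4 when $d=1$) gives two guarantees for every sequence.

- The regret is at most linear: $R_T\le \frac d4(c^2+c)(T+1)+\frac d4\ln(T+1)+\frac d{12}$.
- The average regret satisfies $\limsup_{T\to\infty}R_T/T\le 0$.

We prove the two together. Apart from a logarithmic term, the regret has the form $\frac12\sum_{t\le T}(t+1)h_t$ with $h_t\ge0$. We show that *the series $\sum_t h_t$, without the weights, converges*. A bound on its sum gives the first guarantee, and the vanishing of its tails gives the second. The result is Theorem 3, whose proof needs only the regret formula of Section 2.3.

### 1.1 Related Work

The only earlier proof we know of is that of Dasgupta and Hsu. They obtain the linear bound by an induction on the weighted sum, with a strengthened hypothesis (their Lemmas 2 and 5). A linear bound on the weighted sum allows $h_t=1/t$, so they need a second argument for the average regret. For $d=1$, that argument splits the trials at an $\varepsilon$-dependent threshold and reapplies the induction lemma to the small deviations. It then reindexes the large deviations and invokes a further lemma on increasing functions. For $d>1$, they indicate in one sentence that additional partitions by direction are required. Inequality (7) below and a tail estimate replace all of these steps.

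The ingredients are not new. The per-trial calculation in Lemma 1 follows Dasgupta and Hsu, and is an instance of the exponential-family identity of Azoury and Warmuth (2001). The trace-of-inverse potential is also Dasgupta and Hsu's, and a form of (7) is implicit in their inductive step. Telescoping this trace is a familiar device in recursive least squares (e.g. Guo, 1995), and related potentials are studied by Carpentier, Vernade and Abbasi-Yadkori (2020). Our tail estimate is the nonnegative case of Kronecker's lemma. What we add is the observation that dropping the weights *before* summing yields the whole theorem.

For FTL and its modifications in general exponential families, see Kotłowski, Grünwald and de Rooij (2010) and Kotłowski and Grünwald (2011). Our proofs invoke no result from any of these papers.

## 2 On-Line Multivariate Gaussian Density Estimation

In trial $t=1,2,\ldots$, the following happens.

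- The learner announces $\mu_t\in\mathbb R^d$ and a positive-definite matrix $\Sigma_t$.
- Nature responds with $x_t\in\mathbb R^d$.
- The learner pays $\ell_t(\mu_t,\Sigma_t)$.

With $|\cdot|$ denoting the determinant, the loss is
$$\ell_t(\mu,\Sigma)\triangleq\tfrac12(x_t-\mu)^\top\Sigma^{-1}(x_t-\mu)+\tfrac12\ln|\Sigma|.$$

### 2.1 Degeneracies

We adopt Dasgupta and Hsu's two conventions for keeping the regret finite. First, $\|x_t\|\le r$ for a fixed $r>0$. Second, for a fixed $\tilde\sigma>0$, there is a zeroth trial with loss
$$\ell_0(\mu,\Sigma)\triangleq\tfrac12\operatorname{Tr}\big(\Sigma^{-1}(\tilde\sigma^2I+\mu\mu^\top)\big)+\tfrac12\ln|\Sigma|.$$
This is the expected loss on a random point with mean $0$ and covariance $\tilde\sigma^2I$. Writing $L_T\triangleq\sum_{t=0}^T\ell_t$, the regret is
$$R_T\triangleq\sum_{t=0}^T\ell_t(\mu_t,\Sigma_t)-\inf_{\mu,\Sigma}L_T(\mu,\Sigma).$$

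### 2.2 Follow-the-Leader

In trial $t\ge1$, FTL plays the minimizer of $L_{t-1}$. In trial $0$ it plays the minimizer of $\ell_0$, so $R_0=0$. We recall the standard formulas for these minimizers. For $t\ge1$, put
$$\mu_t=\frac1t\sum_{i=1}^{t-1}x_i,\qquad S_t=\tilde\sigma^2I+\sum_{i=1}^{t-1}x_ix_i^\top-t\mu_t\mu_t^\top,\qquad \Sigma_t=\frac{S_t}{t}.$$
Substituting $\mu_{t+1}=\mu_t+(x_t-\mu_t)/(t+1)$ gives
$$S_1=\tilde\sigma^2I,\qquad S_{t+1}=S_t+a_ta_t^\top,\qquad\text{where } a_t\triangleq\sqrt{\tfrac t{t+1}}\,(x_t-\mu_t).\tag{1}$$
In particular, $S_t\succeq\tilde\sigma^2I$. Completing the square gives
$$L_{t-1}(\mu,\Sigma)=\tfrac t2\Big[(\mu-\mu_t)^\top\Sigma^{-1}(\mu-\mu_t)+\operatorname{Tr}(\Sigma^{-1}\Sigma_t)+\ln|\Sigma|\Big].$$
Each eigenvalue $\lambda$ of $\Sigma^{-1}\Sigma_t$ is positive and satisfies $\lambda-\ln\lambda\ge1$, with equality only at $\lambda=1$. Hence $(\mu_t,\Sigma_t)$ is indeed the leader, and
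$$\min L_{t-1}=\tfrac t2\,(d+\ln|\Sigma_t|).\tag{2}$$

### 2.3 Regret of Following the Leader

The regret depends on the data through one number per trial. Define
$$z_t\triangleq a_t^\top S_t^{-1}a_t\qquad\text{and}\qquad h(z)\triangleq z-\ln(1+z)=\int_0^z\frac{s}{1+s}\,ds\quad(z\ge0).$$
The function $h$ is increasing. Its integrand is concave, so the trapezoid and midpoint rules give
$$\frac{z^2}{2(1+z)}\le h(z)\le\frac{z^2}{2+z}.\tag{3}$$

**Lemma 1.** *For every $T\ge1$ there is an $\varepsilon_T\in[0,1/16]$ such that the regret of FTL is*
$$R_T=\frac12\sum_{t=1}^T(t+1)\,h(z_t)+\frac d4\ln(T+1)+d\,\varepsilon_T.$$

*Proof.* The matrix $S_{t+1}S_t^{-1}=I+a_ta_t^\top S_t^{-1}$ differs from $I$ by a matrix of rank at most one, and it maps $a_t$ to $(1+z_t)a_t$. Therefore
$$|S_{t+1}|=(1+z_t)\,|S_t|\qquad\text{and}\qquad S_{t+1}^{-1}a_t=\frac{S_t^{-1}a_t}{1+z_t}.\tag{4}$$
Since $2\ell_t(\mu_t,\Sigma_t)=(t+1)z_t+\ln|\Sigma_t|$, equations (2) and (4) give
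$$
\begin{aligned}
2(R_t-R_{t-1})&=(t+1)z_t-(t+1)\ln\frac{|\Sigma_{t+1}|}{|\Sigma_t|}-d\\
&=(t+1)h(z_t)+\frac d2\ln\frac{t+1}t+d\left[\Big(t+\frac12\Big)\ln\frac{t+1}t-1\right].
\end{aligned}\tag{5}
$$
The bracket equals $\int_0^1\frac{1/2-s}{t+s}\,ds$, which is $\int_0^1\frac{s(1-s)}{2(t+s)^2}\,ds$ after integration by parts. So the brackets are nonnegative, and their sum is at most $\frac18\int_1^\infty u^{-2}du=\frac18$. Now sum (5) over $t=1,\dots,T$. $\square$

### 2.4 Lower Bounds

The upper bounds do not depend on this section. We include it to show that their growth in $T$ cannot be improved. Both constructions adapt those of Dasgupta and Hsu: Nature waits for the covariance to shrink, then deviates along each coordinate vector $e_1,\dots,e_d$. Let $\rho\triangleq r^2/\tilde\sigma^2$.

**Theorem 1.** *If $r\le\tilde\sigma$ and $T\ge d$, then some sequence forces*
$$R_T\ge\frac{d\rho^2}{8}\Big(T-\frac d2+\frac12\Big)\frac{T-d+1}{T-d+2}+\frac d4\ln(T+1).$$

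*Proof.* Play $T-d$ zeros followed by $re_1,\dots,re_d$. In trial $t=T-d+j$, the vector $e_j$ is orthogonal to all earlier points. By Cauchy–Schwarz,
$$z_t\ge\frac{(e_j^\top a_t)^2}{e_j^\top S_te_j}=\frac{\rho t}{t+1}.$$
As $h$ is increasing and $h(z)\ge z^2/4$ on $[0,1]$, we get $\frac12(t+1)h(z_t)\ge\frac{\rho^2t}8\cdot\frac{T-d+1}{T-d+2}$. Sum over these $d$ trials in Lemma 1. $\square$

Dasgupta and Hsu's Theorem 5 has $12$ in place of $8$, and an extra factor $\big(1-\frac{d-1}{(T-d+1)(T-d+2)}\big)^2$. Theorem 1 implies it whenever that factor is at most $1$. Some such restriction is necessary: for $T=d$ and $r=\tilde\sigma$, their bound as printed grows like $d^4$, while the regret is $\mathrm O(d^2)$.

Repeating the deviations on a sparse schedule gives their Theorem 6.

**Theorem 2.** *Let $r\le\tilde\sigma$, and let $f:\mathbb N\to\mathbb N$ be strictly increasing with $f(n)\ge dn$. Then a single sequence forces, for every $n\ge1$ and $T=f(n)$,*
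$$R_T\ge\frac{d\rho^2}6\cdot\frac{T-d/2+3/2}{(n+1)^2}+\frac d4\ln(T+1).$$

*Proof.* Call $t$ *active* if $f(n)-d<t\le f(n)$ for some $n$. In inactive trials play $x_t=\mu_t$. In active trials let $j$ cycle through $1,\dots,d$, and play $x_t=\mu_t\pm r\sqrt{(t+1)/(2t)}\,e_j$, with the sign chosen so that $(x_t-\mu_t)^\top\mu_t\le0$. Then $\|\mu_{t+1}\|^2\le\|\mu_t\|^2+\frac{r^2}{2t(t+1)}$. Summing gives $\|\mu_t\|^2\le r^2\frac{t-1}{2t}$, and hence $\|x_t\|\le r$.

An active trial adds $(r^2/2)e_je_j^\top$ to $S_t$, and an inactive trial adds nothing. At most $dn$ of the first $T=f(n)$ trials are active, and these include the last $d$. In each of those $d$ trials, the current direction has been used $k\le n-1$ times before, so
$$z_t=\frac{\rho}{2+k\rho}\in\Big[\frac\rho{n+1},\frac12\Big].$$
By (3), $h(z_t)\ge\rho^2/(3(n+1)^2)$. Sum over these $d$ trials in Lemma 1. $\square$

### 2.5 Upper Bounds

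The idea is easiest to see when $d=1$. There $h(z_t)$ is comparable to $z_t^2/(1+z_t)=a_t^2(1/S_t-1/S_{t+1})$. Each trial is thus paid for by a decrease in $1/S_t$, and the total decrease over all time is at most $1/\tilde\sigma^2$. In higher dimensions we only have to take a trace.

**Theorem 3.** *Let $c=(2r/\tilde\sigma)^2$. For every sequence $(x_t)$ with $\|x_t\|\le r$, the regret of FTL satisfies*
$$R_T\le\frac{d\,(c^2+c)}{4+2c}\,(T+1)+\frac d4\ln(T+1)+\frac d{16}\qquad\text{for all }T\ge1,\tag{6}$$
*and $R_T/T\to0$ as $T\to\infty$.*

*Proof.* Since $\|\mu_t\|\le r$, we have $\|a_t\|\le2r$ and $z_t\le c$. By (1), the matrix $S_t^{-1}-S_{t+1}^{-1}$ is positive semidefinite, so its largest eigenvalue is at most its trace. Using (4),
$$\frac{z_t^2}{1+z_t}=z_t-\frac{z_t}{1+z_t}=a_t^\top\big(S_t^{-1}-S_{t+1}^{-1}\big)a_t\le4r^2\big(\operatorname{Tr}S_t^{-1}-\operatorname{Tr}S_{t+1}^{-1}\big).\tag{7}$$
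The right side telescopes, with sum at most $4r^2\operatorname{Tr}S_1^{-1}=cd$. By (3), $h(z_t)\le\frac{1+c}{2+c}\cdot\frac{z_t^2}{1+z_t}$, so
$$H\triangleq\sum_{t=1}^\infty h(z_t)\le\frac{d\,(c^2+c)}{2+c}.$$
Replacing each weight $t+1$ by $T+1$ in Lemma 1 gives (6). For the limit, observe that
$$0\le\sum_{t=1}^T\frac{t+1}{T+1}\,h(z_t)\le\frac{\sqrt T+1}{T+1}\,H+\sum_{t>\sqrt T}h(z_t)\longrightarrow0,$$
while the other terms in Lemma 1 are $\mathrm O(\ln T)$. $\square$

Since $4+2c\ge4$ and $1/16<1/12$, Theorem 3 contains both guarantees quoted in the introduction, for all $d$, $r$, $\tilde\sigma$ and $T$.

## 3 Conclusion and Open Questions

Both upper bounds follow from the fact that $S_t^{-1}$ is decreasing and bounded below. The argument also gives two refinements.

First, the coefficient of $T+1$ in (6) is at most $dc/2=2d\rho$, whereas the earlier coefficient is quadratic in $c$. This is the right order when $r\ge\tilde\sigma$ and $T\ge d$. In that case the sequence of Theorem 1 has $h(z_t)\ge h(\rho/2)\ge\rho/12$ in its last $d$ trials, so $R_T\ge d\rho(T+1)/48$.

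Second, $\sum_{T\ge t}\frac1{(T+1)(T+2)}=\frac1{t+1}$, so Lemma 1 and $H<\infty$ give $\sum_T R_T/T^2<\infty$. Thus no sequence keeps the regret above a constant multiple of $T/\ln T$ for all large $T$, although Theorem 2 achieves this infinitely often.

We have not determined the exact coefficient of $T$ in the worst-case regret of FTL. Nor does our argument address the minimax strategy for unknown covariance, which Dasgupta and Hsu left open.
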